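# Optimal Settling Time of Self-Identifying Online Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how long an online optimizer must run before it tracks the minimizer exactly, when it has to identify its own internal model. The costs are strongly convex quadratics on $\mathbb R^n$ with an unknown constant Hessian. Their linear term obeys an unknown recurrence of order at most $m$, and one exact gradient is observed per step. We prove that the optimal settling time is $m+\max\{n,m+1\}$. A deterministic algorithm attains it without persistent excitation, and randomization cannot improve it. For $n>m$ this is also the optimal time when the model is known, so identification is free. Without symmetry of the matrix, the deterministic optimum rises to $n+2m$. For a model that changes $S$ times, at unknown instants fixed in advance, we find the optimal number of inexact steps of a randomized algorithm to within one. For non-resonant Hessians that obey the recurrence and span $r$ dimensions, the optimal randomized settling time is $\lceil r/2\rceil n+O(rm)$.

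**Keywords:** online optimization, internal model, system identification, finite-time tracking, lower bounds

## 1. Introduction

Controllers, estimators and learning systems that operate on streaming data must act while their objective is changing. Their task is described by the online optimization problem

$$
x_k^*=\operatorname*{arg\,min}_{x\in\mathbb R^n}f_k(x),\qquad k\in\mathbb N, \tag{1}
$$

in which the decision $x_k$ is made before any feedback on $f_k$ arrives.

Unstructured methods, such as online gradient descent (OGD), generally reach only a neighborhood of the optimal trajectory (Simonetto et al., 2020). Structured methods can remove this error by embedding a model of the time variation (Bastianello et al., 2024). Since that model is seldom available, van Weerelt et al. (2025) proposed SIMBO, which identifies it by recursive least squares. They establish asymptotic convergence for quadratic costs under persistent excitation, given the order of the model and bounds on the Hessian. They study changing models and time-varying Hessians numerically, and in the second case the error does not vanish.

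We ask how far these results can be improved, and in particular how much time self-identification must cost. If a model of order $m$ is known, one can observe the linear term for $m$ steps and then probe the Hessian for $n$ steps. If it is unknown, the recurrence can be recovered from $2m$ samples (Massey, 1969), which suggests a price of $m$ further steps. We show that the true price is $\max\{0,m+1-n\}$.

The closest earlier result is by Tripathi et al. (2025), who show that finitely many gradients suffice to identify unknown parameter dynamics. Their costs are more general than ours. They assume distinct nonzero modes, controllability and observability, hold the decision fixed while the modes are identified, and do not determine the least number of samples. Tripathi et al. (2026) treat noisy gradients. The lower bounds of Wu et al. (2025) and Van Scoy and Bianchin (2025) concern asymptotic rates of linear time-invariant algorithms with a known model. Camlibel et al. (2024) find the shortest identification experiment for minimal linear systems, whereas here the modes are uncontrollable and the feedthrough is symmetric.

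Our contributions, for one exact gradient per step unless stated otherwise, are the following:

- For a constant Hessian and a known bound $m$ on the order, we design an algorithm that is exact from step $m+\max\{n,m+1\}$ on. We prove that no algorithm settles sooner. If $n\ge2m$ and the modes lie in the closed unit disc, a variant tolerates small gradient errors.
- We show that the saving comes from symmetry. For non-symmetric strongly monotone affine maps, the optimal deterministic settling time is $n+2m$.
- We give a randomized algorithm that needs no bound on the order and is at most one step slower. Given the bound, it makes at most $2mS+m+\max\{n,m+2\}$ inexact decisions under $S$ model changes fixed in advance, with no dwell time. This is optimal for $n\ge m+2$, and within one otherwise.
- For non-resonant time-varying Hessians that obey the recurrence and span $r$ dimensions, we place the optimal randomized settling time between $\lceil r/2\rceil n$ and $\lceil r/2\rceil n+(r+4)m$.

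## 2. Problem Formulation

We consider (1) with

$$
f_k(x)=\tfrac12x^\top Ax+x^\top b_k,\qquad A=A^\top\succ0, \tag{2}
$$

so that $x_k^*=-A^{-1}b_k$. Let $\sigma$ be the forward shift. A *model* of a finite or infinite sequence $b$ is a monic real polynomial $q$ such that $(q(\sigma)b)_k=0$ whenever this term is defined. The *order* of $b$ is the least degree of a model. Monic multiples of a model are again models.

**Assumption 1 (Model of $b_k$).** The sequence $b$ has order at most $m$, where $m\ge1$.

If $b$ has the $\mathcal Z$-transform $B_N/B_D$, as in van Weerelt et al. (2025), then $B_D$ is a model when $B_N(0)=0$, and $zB_D$ is one in any case.

An *algorithm* chooses $x_k$ as a Borel function of $g_0,\dots,g_{k-1}$ and a random seed, and then observes $g_k=\nabla f_k(x_k)$. The instance does not depend on the seed. Step $k$ is a *mistake* if $x_k\ne x_k^*$, or equivalently $g_k\ne0$. The *settling time* is

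$$
\tau=\inf\{K:\ x_k=x_k^*\text{ for all }k\ge K\}.
$$

The *optimal settling time* of a class is the least $K$ for which some algorithm has $\tau\le K$ almost surely on every instance. Throughout, we write

$$
N=m+\max\{n,m+1\}.
$$

## 3. Proposed Algorithm

In this section we design an algorithm that identifies the model and the Hessian from the same samples. The unknown signal disturbs the gradient only within a subspace $V$. We first probe orthogonally to $V$, which mixes the signal with an off-diagonal block of $A$. Later probes inside $V$ reveal the transpose of that block, and the earlier samples can then be unmixed.

### 3.1 System identification routine

We use a standard fact from partial realization theory, proved here for completeness.

**Lemma 1.** Let $b$ be an infinite sequence of order at most $m$. Let $V=\operatorname{span}\{b_0,\dots,b_{m-1}\}$ and $\rho=\dim V$. Then $b_k\in V$ for all $k$. Any sequence $b'$ of order at most $m$ with $b'_k=b_k$ for $k\le2m-\rho$ equals $b$. Agreement on the first $2m$ terms always suffices.

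*Proof.* Let $q$ be a model of $b$ of degree $m$. Let $F$ represent multiplication by $z$ on $\mathbb R[z]/(q)$ in the monomial basis. With $C=[b_0\ \cdots\ b_{m-1}]$ we have $b_k=CF^ke_1\in V$.

The spaces $U_j=\bigcap_{k\le j}\ker CF^k$ satisfy $U_{j+1}=\{u\in U_0:Fu\in U_j\}$, so they decrease strictly until they become constant. Since $\dim U_0=m-\rho$, they are constant from $j=m-\rho$ on.

Let $q'$ be a model of $b'$ of degree $m$. Then $(q'(\sigma)b)_k=CF^kq'(F)e_1$ vanishes for $k\le m-\rho$, and hence for all $k$. Thus $b$ and $b'$ share the model $q'$ and their first $m$ terms, so they coincide. The last claim follows if $\rho\ge1$. If $\rho=0$, both sequences vanish. $\square$

To extend $b$, it therefore suffices to solve a linear system for any degree-$m$ model of the observed terms. That model need not be unique.

### 3.2 Algorithm overview

**Algorithm 1** (input: $m$).

1. For $k<m$, play $x_k=0$. Set $V=\operatorname{span}\{g_0,\dots,g_{m-1}\}$ and $\rho=\dim V$. If $\rho=0$, play $0$ forever.
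2. For $m\le k<N-\rho$, play an orthonormal basis of $V^\perp$, followed by zeros if steps remain.
3. For $N-\rho\le k<N$, play an orthonormal basis of $V$.
4. Let $\Pi$ be the orthogonal projector onto $V^\perp$, and compute
$$
G=\sum_{k<N}\Pi g_kx_k^\top,\qquad \hat b_k=g_k-G^\top x_k\quad(k<N-\rho).
$$
Extend $\hat b$ using a degree-$m$ model of these terms, and set $\hat A=\sum_{k<N}(g_k-\hat b_k)x_k^\top$.
5. For $k\ge N$, play $x_k=-\hat A^{-1}\hat b_k$.

## 4. Convergence Analysis

**Proposition 1.** Under Assumption 1, Algorithm 1 has $\tau\le N$.

*Proof.* If $\rho=0$, then $b=0$ and there is nothing to prove. Otherwise, step 2 has room for its basis because $N-\rho-m\ge n-\rho$. Hence $\sum_{k<N}x_kx_k^\top=I$.

Lemma 1 gives $\Pi b_k=0$, so $G=\Pi A$. By symmetry, $G^\top=A\Pi$. For $k<N-\rho$ we have $\Pi x_k=x_k$, and therefore $\hat b_k=b_k$. These are at least $2m-\rho+1$ terms, so Lemma 1 gives $\hat b=b$. It follows that $\hat A=A$. $\square$

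The experiments of van Weerelt et al. (2025, Section 5.1) have $n=15$. Proposition 1 gives exact tracking from step 17 for their sine and ramp, from step 18 for the squared sine, and from step 19 for the sine plus ramp.

In those experiments $n\ge2m$. In this regime the rank computation can be avoided, and the guarantee is stable under noise even when some modes are weakly excited or absent.

**Proposition 2.** Let $n\ge2m$ and $A\succeq\underline\lambda I$. Let $b$ have a degree-$m$ model with all roots in the closed unit disc. Suppose that each observed gradient has an error of norm at most $\varepsilon$. There are a deterministic algorithm and a constant $C$, both depending only on $n$ and $m$, such that $C\varepsilon\le\underline\lambda$ implies

$$
\|x_k-x_k^*\|\le\frac{C\varepsilon}{\underline\lambda}\Big(1+\max_{j\le k}\|x_j^*\|\Big)\qquad\text{for all }k\ge n+m.
$$

*Proof.* We first construct a predictor. Suppose that $\|\hat b_j-b_j\|\le\delta$ for $k-2m\le j<k$. Among monic degree-$m$ polynomials with coefficient norm $\|p\|_1\le2^m$, choose $p$ to minimize the largest of the $m$ residuals $\|(p(\sigma)\hat b)_j\|$ in this window. This is a convex program. Predict $\tilde b_k=-\sum_{i<m}p_i\hat b_{k-m+i}$.

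The true model $q$ is feasible, so the residuals are at most $2^m\delta$. Hence $e=p(\sigma)b$ satisfies $\|e_j\|\le2^{m+1}\delta$ for $k-2m\le j<k-m$. Since $q(\sigma)e=0$, we get $\|e_{k-m}\|\le(2^m-1)2^{m+1}\delta$. Consequently

$$
\|\tilde b_k-b_k\|\le\|e_{k-m}\|+2^m\delta\le2\cdot4^m\delta. \tag{3}
$$

Now run steps 1–4 with $\rho=m$, taking for $V$ any $m$-dimensional space that contains the first $m$ observations. Use the predictor to extend $\hat b$. All constants below depend only on $n$ and $m$.

The sequence $\Pi b$ has model $q$, and its first $m$ terms have norm at most $\varepsilon$. So $\Pi b_k=O(\varepsilon)$ for $k<N=n+m$. This gives $G=\Pi A+O(\varepsilon)$ and $\hat b_k=b_k+O(\varepsilon)$ for $k<n$. Since $n\ge2m$, applying (3) $m$ times extends this estimate to $k<N$. Thus $\|\hat A-A\|\le C_1\varepsilon$.

For $k\ge N$, predict $\tilde b_k$ from the values $g_j-\hat Ax_j$, and play $x_k=-\hat A^{-1}\tilde b_k$. Then

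$$
A(x_k-x_k^*)=(A-\hat A)x_k+b_k-\tilde b_k.
$$

Put $X_k=1+\max_{j\le k}\|x_j\|$. By (3), $\underline\lambda\|x_k-x_k^*\|\le C_2\varepsilon X_k$ for some $C_2\ge C_1$. Take $C=2C_2$, which also makes $\hat A$ invertible. The probes have norm at most one, and $\|x_j\|\le\|x_j^*\|+X_k/2$ for $N\le j\le k$. Hence $X_k\le2(1+\max_{j\le k}\|x_j^*\|)$, and the claim follows. $\square$

## 5. Lower Bounds

In this section we show that Proposition 1 cannot be improved. We use two standard facts.

**(F1)** Suppose that a standard Gaussian vector $\theta$ is observed through finitely many linear functionals, each a Borel function of the earlier observations. Given the observations, $\theta$ is a nondegenerate Gaussian on the affine space of vectors consistent with them. This follows by induction from the independence of orthogonal Gaussian components. In particular, a proper affine subspace of that space, determined by the observations, contains $\theta$ with probability zero.

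**(F2)** A semialgebraic map $\psi$ on a semialgebraic set $Z$ satisfies
$$
\dim\psi(Z)\le\dim Z\le\dim\psi(Z)+\max_y\dim\psi^{-1}(y).
$$
A semialgebraic subset of $\mathbb R^d$ of dimension less than $d$ is Lebesgue null (see van den Dries, 1998, Chapter 4).

When the instance is random, Fubini's theorem lets us fix the seed and treat the algorithm as deterministic.

### 5.1 Quadratic problems

The next lemma is an exact-solution form of the familiar matrix–vector lower bounds for linear systems (Braverman et al., 2020; Dereziński et al., 2026). We do not claim it as new.

**Lemma 2.** Fix $y\ne0$. A deterministic Borel procedure that uses at most $n-1$ products $v\mapsto Av$ returns $A^{-1}y$ only for a null set of matrices $A\succ0$.

*Proof.* We may assume that it queries exactly $n-1$ independent vectors $v_j$. Let $A$ be standard Gaussian in the space of symmetric matrices.

By (F1), given the earlier answers, $Av_j$ is a nondegenerate Gaussian on a translate of $W=\operatorname{span}\{v_i:i<j\}^\perp$, and $\dim W\ge2$. If $A\succ0$, then $\operatorname{span}\{Av_i:i<j\}\cap W=\{0\}$. So $\operatorname{span}\{y,Av_1,\dots,Av_{j-1}\}$ does not contain $W$, and $Av_j$ almost surely lies outside this span. Thus $y,Av_1,\dots,Av_{n-1}$ are almost surely independent on the event $A\succ0$.

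Let $\xi$ be the output. If $\xi\in\operatorname{span}\{v_j\}$, this independence gives $A\xi\ne y$. Otherwise $A\xi$ is conditionally Gaussian on a line, and equals $y$ with probability zero. $\square$

Let $\Omega\subset\mathbb R^{2m}$ consist of the vectors $(s_0,\dots,s_{2m-1})$ whose Hankel matrix $[s_{i+j}]_{i,j<m}$ is nonsingular, and whose unique degree-$m$ model has all roots in $\{|z|<1,\ \operatorname{Re}z<0\}$. This set is open and semialgebraic. It contains $s_k=\sum_{i=1}^m\zeta_i^k$ for distinct $\zeta_i\in(-1,0)$. We identify its points with their infinite extensions, which are persistently exciting of order $m$.

**Proposition 3.** The following hold for every algorithm.

(a) Fix a model $q$ of degree $m$ with $q(0)\ne0$, which the algorithm may know. For almost every $(A,b_0,\dots,b_{m-1})$ with $A\succ0$, almost surely all steps $k<n+m$ are mistakes.

(b) There is a distribution on instances satisfying Assumption 1, independent of the algorithm, under which almost surely all steps $k\le2m$ are mistakes.

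Hence the optimal settling time under Assumption 1 is $N$. With a known model as in (a), it is $n+m$.

*Proof.* (a) We have $g_k=b_k+Ax_k(g_0,\dots,g_{k-1})$. For fixed $A$, the map $(b_j)_{j<m}\mapsto(g_j)_{j<m}$ is therefore a triangular bijection that preserves Lebesgue measure. We use $(A,g_0,\dots,g_{m-1})$ as coordinates.

Write $z^k\bmod q=\sum_{j<m}c_{kj}z^j$, which is nonzero because $q(0)\ne0$. Since $b_k=\sum_jc_{kj}b_j$,

$$
g_k=A\xi_k+y_k,\qquad \xi_k=x_k-\sum_{j<m}c_{kj}x_j,\qquad y_k=\sum_{j<m}c_{kj}g_j.
$$

For almost every $(g_j)_{j<m}$, all $y_k$ are nonzero. Fix such a value. Steps $k<m$ are mistakes because $g_k=y_k$. For $m\le k<n+m$, the vector $\xi_k$ is computed from $k-m\le n-1$ products with $A$, and $g_k=0$ means $\xi_k=-A^{-1}y_k$. By Lemma 2, this happens only for a null set of $A$.

(b) Take $A=\operatorname{diag}(a,1,\dots,1)$ and $x_k^*=s_ke_1$, where $(a,s)$ has a density on $(1,2)\times\Omega$. Let $u_k$ be the first coordinate of $x_k$. The only informative part of $g_k$ is $\gamma_k=a(u_k-s_k)$. By a triangular change of variables, $(a,\gamma_0,\dots,\gamma_{2m-1})$ has a density. So all steps $k<2m$ are almost surely mistakes.

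The matrix $[s_{i+j}]_{i,j\le m}$ is singular. If step $2m$ is correct, it is the Hankel matrix of

$$
u_0-\gamma_0/a,\ \dots,\ u_{2m-1}-\gamma_{2m-1}/a,\ u_{2m}.
$$

Fix $\gamma_0,\dots,\gamma_{2m-1}$, which fixes $u_0,\dots,u_{2m}$. The determinant is a polynomial in $1/a$. Its coefficient of degree $m+1$ is, up to sign, the Hankel determinant of $(\gamma_0,\dots,\gamma_{2m-1},0)$. This coefficient is nonzero when $\gamma_m=1$ and the other entries vanish, and hence for almost every $\gamma$. For such $\gamma$, only finitely many $a$ make step $2m$ correct.

The matching upper bounds are Proposition 1 and, for a known model, $m$ zero decisions followed by a basis of $\mathbb R^n$. $\square$

Knowing bounds $\underline\lambda<\bar\lambda$ on the spectrum does not help. Part (a) holds almost everywhere, and in (b) the diagonal entries can be placed in any interval.

### 5.2 Non-symmetric problems

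**Proposition 4.** Let $g_k=Ax_k+b_k$, where Assumption 1 holds but $A$ is only required to satisfy $A+A^\top\succ0$. The optimal settling time of deterministic algorithms for tracking $-A^{-1}b_k$ is $n+2m$.

*Proof.* For the upper bound, play zero for $2m$ steps and then a basis. For the lower bound, Proposition 3 covers $n=1$, so let $n\ge2$ and $K=n+2m-1$.

Take $b_k=s_ke_1$ with $s\in\Omega$. Let $A$ have first row $a^\top$ and remaining rows $R$, in small open balls around $e_1^\top$ and $[0\ \ I]$. If $w$ spans $\ker R$, then

$$
x_k^*=-s_kw/(a^\top w).
$$

We answer the first $K$ queries adversarially.

*First coordinate.* The pairs $(a,s)$ initially form a semialgebraic set of dimension $n+2m$. By (F2), each answer $\gamma_k=a^\top x_k+s_k$ can be chosen to lower the dimension of the consistent set by at most one. The first answer is a nonzero linear function on an open set, so we can take $\gamma_0\ne0$. After $K$ answers, two distinct pairs $(a,s)$ and $(a',s')$ remain.

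*Other coordinates.* We answer $Rx_k$. Suppose that $w$ lies outside the span of the answered queries. Choose $v$ orthogonal to them with $v^\top w=1$. Replacing $R$ by $R-Rw'v^\top/(v^\top w')$ moves the kernel to any nearby $w'$ and preserves all answers. In this way we keep $w$ outside the span of the queries while that span is proper.

If a query $x_t$ completes the span, we first choose $\gamma_t$. At most one vector $u$ satisfies $u^\top x_k=\gamma_k$ for all $k\le t$, and it is nonzero because $\gamma_0\ne0$. If it exists, we move $w$ so that $u^\top w\ne0$. We then fix $R$ and answer.

Suppose that the algorithm always has $\tau\le K$. All later observations are then zero, so all consistent instances have the same $x_k^*$ for $k\ge K$.

If the queries do not span $\mathbb R^n$, two nonparallel choices of $w$ remain. This is a contradiction, since $s$ has infinitely many nonzero terms.

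If they do span, then $s'_k=cs_k$ for $k\ge K$, where $c=a'^\top w/a^\top w$. The models have no zero root, so this holds for all $k$. Therefore

$$
(a'-ca)^\top x_k=(1-c)\gamma_k\qquad(k<K).
$$

If $c=1$, the two pairs coincide. Otherwise $u=(a'-ca)/(1-c)$, and $u^\top w=0$. Both cases are contradictions. $\square$

## 6. Extensions

We now turn to the two settings that van Weerelt et al. (2025) examine numerically.

### 6.1 Unknown order and changing internal models

The next algorithm keeps the two-phase structure of SIMBO, with an exact test for leaving the first phase.

An *explanation* of the data $(x_k,g_k)_{k<K}$ consists of a symmetric matrix $\hat A$, disjoint nonempty intervals $I_j\subseteq\{0,\dots,K-1\}$, and models $q_j$ of the sequences $(g_k-\hat Ax_k)_{k\in I_j}$. Their degrees $m_j$ must satisfy $2m_j\le|I_j|$ and

$$
M\ge\max\{n,D+2\},\qquad\text{where }D=\sum_jm_j,\quad M=\sum_j(|I_j|-m_j). \tag{4}
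$$

**Algorithm 2.**

- *Phase 1.* Run any deterministic method, for example OGD. Add to each decision an independent dither that has a density and may be arbitrarily small. Stop as soon as an explanation exists, and keep the matrix $\hat A$ of one with least $D$.
- *Phase 2.* Extend the past values $g_j-\hat Ax_j$ by a model of least degree to predict $\hat b_k$, and play $-\hat A^{-1}\hat b_k$. The *full-memory* version uses all past values. The *windowed* version uses at most the last $2m$.

The test is a finite family of polynomial feasibility problems. It is decidable, but we do not claim that it is efficient. Its correctness rests on a dimension count of the kind used in phase retrieval (Balan et al., 2006).

**Lemma 3.** Let $b$ be an arbitrary sequence fixed in advance. Almost surely, if phase 1 stops then $\hat A=A$.

*Proof.* Consider phase 1 run forever. For each $K$, the vector $X=(x_0,\dots,x_{K-1})$ has a density. There are countably many choices of $K$, intervals and degrees, so we fix one.

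Put $\Delta=\hat A-A$ and $\mathbf q=(q_j)$. An explanation satisfies

$$
\Delta\xi_i=\beta_i,\qquad i=1,\dots,M, \tag{5}
$$

where $\xi_i$ and $\beta_i$ list the terms of $q_j(\sigma)x$ and $q_j(\sigma)b$ on the intervals. For fixed $\mathbf q$, the linear map $X\mapsto(\xi_i)$ is onto $\mathbb R^{nM}$, because the $q_j$ are monic and the intervals are disjoint.

*Case 1: all $\beta_i$ vanish.* Then $b$ has order exactly $m_j$ on each $I_j$. Otherwise $A$, with models of lower degree, would give an explanation with smaller $D$.

Each $q_j$ is then determined by $b$. Indeed, two different choices would generate the same infinite extension by Lemma 1, and their difference would yield a model of lower degree. For this fixed $\mathbf q$, the $M\ge n$ vectors $\xi_i$ almost surely span $\mathbb R^n$. Hence $\Delta=0$.

*Case 2: some $\beta_i\ne0$.* Let $\ell\ge1$ be the rank of $\Delta$. Its range contains a nonzero vector determined by $\mathbf q$. We count the choices of $\mathbf q$, of the range, and of a symmetric operator on that range. The pairs $(\mathbf q,\Delta)$ form a semialgebraic set of dimension at most

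$$
d_\ell=D+(\ell-1)(n-\ell)+\tfrac12\ell(\ell+1).
$$

For each pair, the set of solutions $X$ of (5) is empty or affine of codimension $\ell M$. By (4),

$$
\ell M-d_\ell\ge D+2+(\ell-1)n-d_\ell=2+\tfrac12\ell(\ell-3)\ge1.
$$

By (F2), the union of these solution sets is null. So this case has probability zero. $\square$

**Proposition 5.**

(a) Under Assumption 1, the full-memory version, which does not use $m$, has $\tau\le m+\max\{n,m+2\}$ almost surely.

(b) Suppose that $\mathbb N$ splits into at most $S+1$ intervals, called segments, on each of which $b$ has order at most $m$. The windowed version, which knows neither $S$ nor the segments, almost surely makes at most $2mS+m+\max\{n,m+2\}$ mistakes.

(c) Every algorithm almost surely makes at least $2mS+m+\max\{n,m+1\}$ mistakes on some instance as in (b).

*Proof.* (a) At time $K=m+\max\{n,m+2\}$, the true Hessian and a degree-$m$ model on $\{0,\dots,K-1\}$ satisfy (4). So phase 1 has stopped by then, with $\hat A=A$ by Lemma 3. Since $K\ge2m$, Lemma 1 shows that all predictions from step $K$ on are exact.

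(b) Call a step *late* if the preceding $2m$ steps belong to its segment. At most $2m(S+1)$ steps are not late. By Lemmas 1 and 3, every late step in phase 2 is correct.

Suppose that phase 1 has completed $E=\max\{n-m,2\}$ late steps, lying in $J\ge1$ segments. Take the elapsed parts of these segments as intervals, with the true Hessian and models of degree $m$. Then $D=Jm$ and $M=Jm+E$, so (4) holds and phase 1 stops. There are therefore at most $2m(S+1)+E$ mistakes, which is the stated bound.

(c) Draw the first $N$ steps from whichever part of Proposition 3 forces $N$ mistakes. Append $S$ segments of length $2m$, extending the last one forever. On each, let $b$ be $e_1$ times an independent sequence with a density on $\Omega$. Each of these $2mS$ new terms has a conditional density given $A$ and the past, so it almost surely causes a mistake. $\square$

### 6.2 Time-varying Hessians

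We finally replace $A$ in (2) by $A_k=A_k^\top\succ0$.

**Assumption 2 (Non-resonant Hessians).** The sequence of pairs $(A_k,b_k)$ has order at most $m$. The space $\mathcal A=\operatorname{span}\{A_k\}$ has dimension $r$, and any $r$ Hessians with distinct indices are linearly independent.

Necessarily $r\le\min\{m,n(n+1)/2\}$. The assumption holds with $m=3$ and $r=2$ when $A_k=A+\sin(\omega k)\tilde A$ and $b_k$ is constant, provided that $A,\tilde A$ are independent and $\omega/\pi$ is irrational. This is the form of the example on which SIMBO retains a nonzero error.

**Proposition 6.** Let $1\le r\le\min\{m,n(n+1)/2\}$.

(a) A randomized algorithm that is given only $m$ has, on every instance satisfying Assumption 2, almost surely
$$
\tau\le\lceil r/2\rceil n+(r+3)m+\lfloor r/2\rfloor.
$$

(b) Every algorithm has $\tau\ge\lceil r/2\rceil n$ almost surely on some such instance, even if it is given a model and the whole sequence $b$.

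In particular, the sinusoidal example is tracked exactly from step $n+16$ on.

*Proof.* (a) *Finding a model.* Hold a Gaussian point $z_0$ for $2m$ steps. By Lemma 1, this determines the sequence $A_kz_0+b_k$ and its model $q$ of least degree.

The polynomial $q$ divides the least-degree model $q_*$ of $(A_k,b_k)$. For each of the finitely many proper monic divisors $p$ of $q_*$, the map $z\mapsto p(\sigma)(A_kz+b_k)$ is affine and not identically zero. So $q=q_*$ almost surely. From now on, playing $z_0+v$ reveals $A_kv$. We call this probing $v$.

*Finding the relations among the Hessians.* For $i=1,2,\dots$, probe a fresh Gaussian vector $z_i$ for $m$ steps. Together with $q$, this determines $A_kZ_i$ at all later times, where $Z_i=[z_1\ \cdots\ z_i]$. Every tail of the Hessian sequence spans $\mathcal A$, so we can compute $r_i=\dim\mathcal AZ_i$. Set $r_0=0$.

If $r_{i-1}<r$, some nonzero $B\in\mathcal A$ annihilates $Z_{i-1}$. Almost surely $Bz_i\ne0$, and then $r_i>r_{i-1}$. We stop when $r_i=r_{i-1}$. This takes at most $r+1$ rounds and almost surely gives $r_i=r$.

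The map $B\mapsto BZ_i$ is now injective on $\mathcal A$. Let $\phi_k\in\mathbb R^r$ be the coordinates of $A_kZ_i$ in a basis of $\mathcal AZ_i$. These vectors are known for all future $k$, and any $r$ of them are independent. Each entry of $A_k$ is a fixed linear function of $\phi_k$, so it is determined by its values at any $r$ future times.

*Finding the entries.* Probe each coordinate vector for $\lceil r/2\rceil$ steps. As in sparse Hessian estimation (Powell and Toint, 1979), an off-diagonal entry can be read from either of two columns. It is thus observed at least $r$ times and is determined. Then probe the all-ones vector $\mathbf 1$ for $\lfloor r/2\rfloor$ steps. After subtracting the off-diagonal entries, each diagonal entry has been observed $r$ times.

All future $A_k$, and hence all future $b_k$, are now known. Adding the lengths of the stages gives (a).

(b) Fix distinct numbers $t_k\in[-1,1]$. Let $b_k=-\mathbf 1$ and $A_k=P(t_k)$, where $P$ is a symmetric matrix polynomial of degree less than $r$, close to the constant $I$.

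The choice $t_k=2^{-k}$ gives order at most $r$. If $m\ge2r-1$, one may instead take $t_k=\sin(\omega k)$ with $\omega/\pi$ irrational, which puts all modes on the unit circle. Almost every $P$ has independent coefficients, and Assumption 2 then follows from the Vandermonde determinant.

For $r=1$ the claim follows from Lemma 2. Let $r\ge2$, $h=\lceil r/2\rceil$ and $K=hn-1$. Vector polynomials of degree less than $h$ form a space of dimension $hn$. Hence, whatever the queries, there is such a polynomial $v\ne0$ with

$$
v(t_k)^\top x_k=0\qquad(k<K).
$$

Since $\deg vv^\top\le2h-2<r$, all the polynomials $P+c\,vv^\top$ with $c\in\mathbb R$ are consistent with the first $K$ gradients.

Let $y_k$, $k\ge K$, be the decisions the algorithm makes if it receives only zero gradients from step $K$ on. They are determined by the first $K$ gradients. If $\tau\le K$, then $P$ satisfies the affine conditions $P(t_k)y_k=\mathbf 1$ for all $k\ge K$.

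By (F1), outside a null set of $P$, these conditions must then hold for every consistent polynomial. Applying this to $P+vv^\top$ gives $v(t_k)^\top P(t_k)^{-1}\mathbf 1=0$ for all $k\ge K$. Therefore

$$
v(t)^\top\operatorname{adj}(P(t))\,\mathbf 1\equiv0. \tag{6}
$$

It remains to show that (6) forces $v=0$ for almost every $P$. It is a linear system in the coefficients of $v$, whose matrix depends polynomially on $P$, so one example suffices. For $P=I+t^{r-1}\operatorname{diag}(1,\dots,n)$, it reads

$$
\sum_{i=1}^n\frac{v_i(t)}{1+i\,t^{r-1}}\equiv0.
$$

The denominators are pairwise coprime, so each divides its numerator. Since $\deg v_i<h\le r-1$, we obtain $v=0$. Thus $\tau\ge K+1=hn$ for almost every $P$. $\square$

Non-resonance cannot be dropped from (a) when $r\ge2$ and $n$ is large. If $b_k=-\mathbf 1$ and $A_k$ cycles through $r$ independently drawn matrices with densities, Lemma 2 applied to the last of them gives $\tau\ge rn$.

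## 7. Conclusions and Future Work

For quadratic costs with a constant Hessian and exact gradients, the asymptotic guarantee of SIMBO can be replaced by exact tracking after $m+\max\{n,m+1\}$ steps, and by nothing faster. Persistent excitation is unnecessary. When $n>m$, the symmetry of the Hessian lets the algorithm identify the model at no additional cost.

Some gaps remain. The bounds for unknown order and for changing models differ by one when $n\le m+1$, and those for time-varying Hessians differ by $O(rm)$. Robustness to noise is proved only in the setting of Proposition 2. Our algorithms store full Hessian estimates, and we do not optimize the size of the error before settling. An efficient form of the test in Algorithm 2 is a natural next step.

## References

Balan, R., Casazza, P., and Edidin, D. (2006). On signal reconstruction without phase. *Applied and Computational Harmonic Analysis*, 20(3), 345–356.

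Bastianello, N., Carli, R., and Zampieri, S. (2024). Internal model-based online optimization. *IEEE Transactions on Automatic Control*, 69(1), 689–696.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. In *Conference on Learning Theory*.

Camlibel, M.K., van Waarde, H.J., and Rapisarda, P. (2024). The shortest experiment for linear system identification. arXiv:2407.12509.

Dereziński, M., Epperly, E.N., and Meyer, R.A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Massey, J.L. (1969). Shift-register synthesis and BCH decoding. *IEEE Transactions on Information Theory*, 15(1), 122–127.

Powell, M.J.D. and Toint, Ph.L. (1979). On the estimation of sparse Hessian matrices. *SIAM Journal on Numerical Analysis*, 16(6), 1060–1074.

Simonetto, A., Dall'Anese, E., Paternain, S., Leus, G., and Giannakis, G.B. (2020). Time-varying convex optimization: Time-structured algorithms and applications. *Proceedings of the IEEE*, 108(11), 2032–2048.

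Tripathi, S., Al Makdah, A.A., and Pasqualetti, F. (2025). Online optimization with unknown time-varying parameters. arXiv:2503.14898.

Tripathi, S., Pasqualetti, F., and Raissi, M. (2026). Online optimization with unknown time-varying parameters using noisy gradient measurements. arXiv:2605.22251.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Van Scoy, B. and Bianchin, G. (2025). Temporal variabilities limit convergence rates in gradient-based online optimization. arXiv:2510.12512.

van Weerelt, W.J.A., Zhang, L., Zhang, S., and Bastianello, N. (2025). Self-identifying internal model-based online optimization. arXiv:2511.20411.

Wu, A.X., Petersen, I.R., and Shames, I. (2025). A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking. arXiv:2508.21335.
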